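# Tower-Complete Modal Logics of Confluence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that decidable unimodal logics of confluence can have non-elementary complexity. Of the 256 sets formed from the eight confluence axioms with exponents in {0,1}, exactly two give a Tower-complete logic: the pair $\Box\varphi\to\Box\Diamond\varphi$ and $\Diamond\Box\varphi\to\Box\Diamond\varphi$, with or without seriality. The others are decidable in elementary time. The single axiom $\Diamond^p\Box^q\varphi\to\Box^r\Diamond^s\varphi$ also gives a Tower-complete logic whenever $1\le p<r\le q$, $p\le s$, and either $r\ge p+2$ or $q=r$. Consequently, for these Tower-complete logics, no sound and complete clausal calculus with elementarily checkable derivations can make do with elementarily many definition symbols.

## 1 Introduction

Normal modal logics extend classical logic with operators $\Box$ and $\Diamond$ that quantify over the worlds accessible from the current one. The weakest of them, **K**, places no condition on accessibility. Further axioms impose conditions such as reflexivity or symmetry, and for the most familiar axioms satisfiability remains in PSPACE.

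Many of these axioms are instances of the *confluence axiom*

$$\mathbf G^{p,q,r,s}:\qquad \Diamond^p\Box^q\varphi\to\Box^r\Diamond^s\varphi .$$

It says that two paths of lengths $p$ and $r$ with a common source can be made to meet after $q$ and $s$ further steps. It is equivalent to its dual $\mathbf G^{r,s,p,q}$. Up to duality, there are eight non-trivial instances with exponents in {0,1}, listed in Table 1. We abbreviate $\mathbf G^{0,1,1,1}$ as **G0**.

| Name | Axiom | Name | Axiom |
|---|---|---|---|
| **B** | $\varphi\to\Box\Diamond\varphi$ | **T** | $\Box\varphi\to\varphi$ |
| **Ban** | $\varphi\to\Box\varphi$ | **5** | $\Diamond\varphi\to\Box\Diamond\varphi$ |
| **D** | $\Box\varphi\to\Diamond\varphi$ | **G1** | $\Diamond\Box\varphi\to\Box\Diamond\varphi$ |
| **F** | $\Diamond\varphi\to\Box\varphi$ | **G0** | $\Box\varphi\to\Box\Diamond\varphi$ |

*Table 1. The confluence axioms with exponents in {0,1}.*

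Nalon, Marcos and Dixon [11] give resolution rules for each of these axioms. Their method terminates because the rules draw on a fixed stock of *definition symbols* $pos_l$, which name the formulae $\Diamond l$ and are never nested. The rules for different axioms can be used together. The authors also propose a rule for arbitrary exponents, and leave open how to restrict the number of new symbols in that case.

We show that no elementary restriction is compatible with completeness, either for arbitrary combinations of the eight axioms or for larger exponents. This holds already for logics that are decidable. It follows from two results.

- For a set $\Sigma$ of axioms from Table 1, the logic $\mathbf K+\Sigma$ is Tower-complete if $\Sigma$ is {**G0**, **G1**} or {**D**, **G0**, **G1**}. Otherwise it is decidable in elementary time (Theorem 4).
- The logic $\mathbf K+\mathbf G^{p,q,r,s}$ is Tower-complete (Theorem 5) whenever

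$$1\le p<r\le q,\qquad p\le s,\qquad\text{and}\qquad (r\ge p+2\ \text{ or }\ q=r). \tag{†}$$

The smallest instance of (†) is $\Diamond\Box\Box\varphi\to\Box\Box\Diamond\varphi$. Together with their duals, the quadruples satisfying (†) make up asymptotically one quarter of $\{0,\dots,n\}^4$.

## 2 The Logics K + Σ

We work with one agent. Our lower bounds carry over to several agents, since the other relations can be taken to be the identity, which validates every confluence axiom.

A model is a frame $(W,R)$ with a valuation. We write $xR^ny$ if there is a path of length $n$ from $x$ to $y$, and $\Box^{\le n}\varphi$ for $\bigwedge_{i\le n}\Box^i\varphi$. The frame condition for $\mathbf G^{p,q,r,s}$ is

$$xR^py\ \wedge\ xR^rz\ \Longrightarrow\ \exists w\,(yR^qw\wedge zR^sw).$$

By the Lemmon–Scott theorem [9], for any set $\Sigma$ of confluence axioms, $\mathbf K+\Sigma$ is sound and complete for the frames satisfying the corresponding conditions. A *$\Sigma$-model* is a model on such a frame. A formula is *$\Sigma$-satisfiable* if it holds at some world of a $\Sigma$-model.

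Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(n+1)=2^{\mathrm{tow}(n)}$. The class Tower consists of the problems decidable in time $\mathrm{tow}(e(n))$ for some elementary function $e$. Hardness is taken under elementary reductions. The class is closed under complement, and no Tower-hard problem is decidable in elementary time [13].

## 3 Cascades

Both lower bounds go through one combinatorial problem. It concerns infinite words in which every position starts a new word, whose task is to watch the old one.

### 3.1 Good Words and Clocks

**Definition 1.** A *cascade* of height $h$ consists of disjoint finite alphabets $Q_0,\dots,Q_h$, relations $H\subseteq\bigcup_k Q_k\times Q_k$ and $C\subseteq\bigcup_{k<h}Q_k\times Q_{k+1}$, and maps $\mathrm{sp}:Q_k\to Q_{k+1}$ for $k<h$. By downward recursion on $k$, a word $\alpha\in Q_k^\omega$ is *good* if:

1. $\alpha_i\,H\,\alpha_{i+1}$ for all $i$;
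2. when $k<h$, for every $i$ there is a good word $\beta\in Q_{k+1}^\omega$ with $\beta_0=\mathrm{sp}(\alpha_i)$ and $\alpha_{i+j}\,C\,\beta_j$ for all $j\ge1$.

We call such a $\beta$ a *witness* for position $i$. The cascade is *rooted* if $Q_0=\{*\}$ and $*H*$. A rooted cascade is *solvable* if $*^\omega$ is good.

We can *root* any cascade at a letter $\iota\in Q_0$. To do so, add a new top alphabet $\{*\}$, put $*H*$ and $\mathrm{sp}(*)=\iota$, and put $*\,C\,a$ for every $a$ in the old top alphabet. The result is solvable if, and only if, some good word begins with $\iota$.

**Definition 2.** A *clock of length* $N\ge1$ is a cascade with an initial letter $\iota\in Q_0$ and a set of *ringing* letters in $Q_0$. We require that some good word begins with $\iota$, and that every such word rings for the first time at position $N$.

**Lemma 1.** Take a clock of length $N$, a finite set $\Delta$, and relations $H_\Delta,P,U\subseteq\Delta^2$. One can construct a cascade with one more level and top alphabet $\Delta$ in which $\alpha\in\Delta^\omega$ is good if, and only if, for all $i$,

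$$\alpha_i\,H_\Delta\,\alpha_{i+1},\qquad \alpha_i\,P\,\alpha_{i+j}\ \ (0<j<N),\qquad \alpha_i\,U\,\alpha_{i+N}.$$

*Proof.* Replace each top letter $c$ of the clock by the pairs $(c,m)$, where $m\in\Delta\cup\{\bot\}$ is a memory that the lower levels ignore. Put $(c,m)H(c',m')$ when $cHc'$ holds and $m'$ equals $\bot$ if $c$ rings and $m$ otherwise.

Place $\Delta$ on top, with the relation $H_\Delta$ and with $\mathrm{sp}(a)=(\iota,a)$. Let $a'\,C\,(c,\bot)$ always hold. For $a\in\Delta$, let $a'\,C\,(c,a)$ mean $aUa'$ if $c$ rings and $aPa'$ otherwise.

Good words beginning with $(\iota,a)$ exist. Each of them first rings at $N$, has memory $a$ at positions $0,\dots,N$, and has memory $\bot$ afterwards. So position $i$ has a witness exactly when the conditions on $P$ and $U$ hold at $i$. ∎

### 3.2 Hardness of Cascades

We now apply the yardstick technique of Stockmeyer [15]. Let $N_0=1$ and $N_{k+1}=N_k2^{N_k}$, so that $N_k\ge\mathrm{tow}(k)$.

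**Lemma 2.** A clock of height $k$ and length $N_k$ can be constructed in time polynomial in $k$. Its alphabets have bounded size, and the top one has at most 16 letters.

*Proof.* For $k=0$, take $Q_0=\{0,1\}$, $H=\{(0,1),(1,1)\}$ and $\iota=0$, and let $1$ ring.

Given a clock of length $N$, apply Lemma 1 to letters $(f,e,b,c)\in\{0,1\}^4$. With primes marking the second letter, the relations are:

- $H_\Delta$: $f'=0$ and $c'=b\wedge(e\vee c)$;
- $P$: if $f=1$, then $e'=b'=0$;
- $U$: $e'=e$ and $b'=b\oplus(e\vee c)$.

Exactly one good word begins with $\iota=(1,1,0,0)$. In it, $f$ marks position $0$ and $e$ marks the multiples of $N$. The bits $b$ in the $m$-th block of length $N$ spell $m \bmod 2^N$, least significant bit first. The bit $c$ is the carry out of the preceding position. Let a letter ring if $e=c=1$. The first ring follows the first block of ones, so it is at position $N2^N$. ∎

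**Lemma 3.** Solvability of rooted cascades is Tower-hard.

*Proof.* From an instance of a problem in Tower we can compute, in elementary time, a number $k\ge1$ in unary and a deterministic one-tape machine with the following properties. Started at cell $0$ of a blank tape, it halts, and it accepts exactly when the instance is positive. It never moves left from cell $0$ and never reaches cell $N-1$, where $N=N_k$.

Write the configurations as words of length $N$, with the state attached to the scanned cell, and repeat the halting configuration forever. Let $\gamma_0\gamma_1\cdots$ be their concatenation, and let $\gamma_{-1}$ be blank. The restrictions on the head give

$$\gamma_{i+N}=g(\gamma_{i-1},\gamma_i,\gamma_{i+1})\qquad(i\ge0),$$

where $g$ is the local transition function.

Apply Lemma 1 to the clock of length $N$ and to letters $(f,x,y,z)$, where $f$ is a bit, $x,y,z$ are cell contents, and $y$ does not contain the rejecting state. The relations are:

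- $H_\Delta$: $f'=0$, $x'=y$ and $y'=z$;
- $P$: if $f=1$, then $y'$ is blank;
- $U$: $y'=g(x,y,z)$.

Let $\iota=(1,\gamma_{-1},\gamma_0,\gamma_1)$. Since $N\ge2$, induction shows that the $y$-components of a good word beginning with $\iota$ spell $\gamma$. Hence such a word exists exactly when the machine accepts. Root the cascade at $\iota$. ∎

## 4 Lower Bounds for Logics of Confluence

Fix a rooted cascade of height $h$. We translate it into a formula that is satisfiable exactly when the cascade is solvable. Each word is laid out along an infinite sequence of worlds that stays within bounded distance of the root. Confluence then carries each witness along the word it watches.

### 4.1 The Axioms G0 and G1

Together, **G0** and **G1** say the following:

$$\text{if } xRz \text{ and } (y=x \text{ or } xRy), \text{ then } y \text{ and } z \text{ have a common successor.} \tag{1}$$

For each letter $a$ and each $t\in\mathbb Z_2$, take propositional symbols $X_{a,t}$ and $\hat X_{a,t}$. Let $\Gamma$ be the conjunction of the formulae

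$$X_{a,t}\to\Box\hat X_{a,t}, \tag{2}$$

$$X_{a,t}\to\Diamond X_{\mathrm{sp}(a),t}\qquad(a\notin Q_h), \tag{3}$$

$$\hat X_{a,t+1}\wedge\hat X_{b,t}\to\bigvee\{X_{b',t+1}: bHb',\ aCb'\}\qquad(a\in Q_k,\ b\in Q_{k+1}). \tag{4}$$

Put $\Phi=X_{*,0}\wedge X_{*,1}\wedge\Box^{\le h}\Gamma$.

**Lemma 4.** If $\Phi$ holds at a world $o$ of a {**G0**, **G1**}-model, then the cascade is solvable.

*Proof.* A *track of level $k$* is a sequence $(x_i,a_i)_{i\ge0}$ with $a_i\in Q_k$ such that, for some $t$ and all $i$,

$$oR^kx_i,\qquad x_i\models X_{a_i,t+i},\qquad a_iHa_{i+1},\qquad x_{i+1}=x_i\ \text{ or }\ x_iRx_{i+1}.$$

We show by downward induction on $k$ that the word of every track is good. The case $k=h$ is immediate.

Let $k<h$ and fix $i$. By (3), $x_i$ has a successor $z_0\models X_{b_0,t+i}$, where $b_0=\mathrm{sp}(a_i)$. Suppose that $z_j\models X_{b_j,t+i+j}$ is a successor of $x_{i+j}$. By (1), $x_{i+j+1}$ and $z_j$ have a common successor $z_{j+1}$. By (2) and (4), $z_{j+1}\models X_{b_{j+1},t+i+j+1}$ for some $b_{j+1}$ with $b_jHb_{j+1}$ and $a_{i+j+1}Cb_{j+1}$.

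So $(z_j,b_j)_j$ is a track of level $k+1$. Its word is good by induction, and is a witness for $i$.

Finally, the constant sequence $(o,*)$ is a track of level $0$. ∎

**Lemma 5.** If the cascade is solvable, then $\Phi$ is {**D**, **G0**, **G1**}-satisfiable.

*Proof.* We build a tree of *threads*, each with a level, a good word and a starting time. The only thread of level $0$ has the word $*^\omega$ and starts at time $0$. A thread $\theta$ starting at $i_0$ has worlds $(\theta,i)$ for $i\ge i_0$, which carry the successive letters of its word. If its level is less than $h$, then for each $i\ge i_0$ it has a child starting at $i$, whose word is a witness for position $i-i_0$.

Add an edge $(\theta,i)\to(\theta',i)$ whenever $\theta'$ is a child of $\theta$ and both worlds exist. At positive levels, add the edges $(\theta,i)\to(\theta,i+1)$. Identify all worlds of level $0$ to a single world $o$. Make $X_{a,t}$ true at $(\theta,i)$ when its letter is $a$ and $t\equiv i$. In particular, both $X_{*,0}$ and $X_{*,1}$ hold at $o$. Call the worlds defined so far *real*.

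Call a set $\{y,z\}$ of real worlds *critical* if $y\models X_{a,t+1}$ and $z\models X_{b,t}$ for some $t$, $k$, $a\in Q_k$ and $b\in Q_{k+1}$. For each non-critical set $\{y,z\}$, including each singleton, add an auxiliary world seen by $y$ and $z$. Let every auxiliary world see every auxiliary world, and make no $X_{a,t}$ true there. Make $\hat X_{a,t}$ true exactly at the successors of worlds satisfying $X_{a,t}$.

Formulae (2) and (3) hold everywhere. The antecedent of (4) fails at auxiliary worlds. A real world satisfying it has the form $(\theta',i+1)$, with exactly the predecessors $(\theta,i+1)$ and $(\theta',i)$. There the consequent holds by the choice of witnesses. Hence $o\models\Phi$.

The frame is serial, and any two worlds that do not form a critical set have a common auxiliary successor. It remains to check (1) for critical sets.

The world $o$ and a world $(\theta',i)$ of level $1$ both see $(\theta',i+1)$. Now take a critical set with levels $k\ge1$ and $k+1$. Its members are not adjacent, because edges between levels preserve time. If they have a common predecessor, it is some $(\theta,i)$ of level $k$. They are then $(\theta,i+1)$ and $(\theta',i)$ for a child $\theta'$ of $\theta$, and both see $(\theta',i+1)$. ∎

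**Theorem 1.** Satisfiability is Tower-hard for {**G0**, **G1**} and for {**D**, **G0**, **G1**}.

*Proof.* Combine Lemmas 3, 4 and 5. ∎

**Example 1.** Root the clock of Lemma 2 at $\iota$. The resulting formula $\Phi$ has $O(k^2)$ occurrences of symbols and modal depth $k+2$, and it is satisfiable. Each of its {**G0**, **G1**}-models contains a track of level $1$ beginning with $\iota$.

On this track the triples $(x_i,a_i,i\bmod 2)$ for $i\le N_k$ are distinct. Otherwise, cutting out a repetition would give a track whose word, though good, rings too early. So every such model has at least $\mathrm{tow}(k)/32$ worlds.

### 4.2 A Single Axiom

Fix exponents satisfying (†). Words will now be laid out along zigzags rather than directed paths.

Let $J=\{j\in\{p-1,p,p+1\}:j<r\}$. Write $y\leadsto_j y'$, a *move of type $j$*, if some $x$ satisfies $xR^jy$ and $xR^py'$. For $j\in J$, the frame condition gives

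$$y\leadsto_j y'\ \text{ and }\ yR^{r-j}z\quad\Longrightarrow\quad\exists w\,(y'R^qw\wedge zR^sw). \tag{5}$$

For $j\in J$, put $\ell=q-r+j$. The *arch of type $j$* is the tree consisting of:

- a *peak* $e_0=c_0$;
- a *left path* $e_0\to\dots\to e_\ell$;
- a *right path* $c_0\to\dots\to c_s$;
- for each $1\le m<\ell-p$, a side path of length $p$ from $e_m$ to a leaf $g_m$.

An arch can be crossed by the moves

$$e_\ell\leadsto_{p+1}g_{\ell-p-1}\leadsto_{p+1}\cdots\leadsto_{p+1}g_1\leadsto_{p+1}c_p\leadsto_{p-1}c_{p+1}\leadsto_{p-1}\cdots\leadsto_{p-1}c_s.$$

When $\ell\le p+1$, the part up to $c_p$ is replaced by the single move $e_\ell\leadsto_\ell c_p$. All these moves have types in $J$. Indeed, if $r\ge p+2$, then $J$ contains all three values, and otherwise $q=r$ and $\ell=j$.

The nodes in this sequence, except $c_s$, are the *stations* of the arch. Their number $n_j$ satisfies $1\le n_j\le q+s$. The first station, $e_\ell$, is the *valley* of the arch.

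**Colours.** Put $\mu=(q+3)(q+s)$. A *station colour of level $k$* is a tuple

$$\sigma=(a,f,j,t)\in Q_k\times\{0,1\}\times J\times\mathbb Z_\mu .$$

It records a letter, whether that letter is *fresh* ($f=1$) or a repetition, the type of the next move, and a counter.

An *arch colour* is a triple $\kappa=(\sigma,b,u)$, where $\sigma=(a,f,j,t)$ has level $k<h$, $b\in Q_{k+1}$ and $u\in\mathbb Z_\mu$. It colours the stations of the arch of type $j$. The $n$-th station $v$, counting from $0$, receives

$$\kappa[v]=(b,f',j',u+n),$$

where $j'$ is the type of the move leaving $v$, and $f'$ is $f$ if $n=0$ and $0$ otherwise.

A station colour $\sigma'=(a',f',j',t')$ *follows* $\kappa$ if it has level $k$ and $t'=t+1$. In that case, $\mathrm{Next}(\kappa,\sigma')$ is the set of arch colours $(\sigma',b',u+n_j)$ such that

- $b'=b$, if $f'=0$;
- $bHb'$ and $a'Cb'$, if $f'=1$.

**The formula.** We use symbols $Y_\sigma$ for stations, $Z_\kappa$ for peaks and $V_\kappa$ for valleys, together with marks $\hat Y_\sigma$ and $\hat Z_\kappa$. With the notation above, let $\Gamma'$ be the conjunction of all formulae of the following forms.

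- **(A1)** $Y_\sigma\to\Box^q\hat Y_\sigma$, $\ Z_\kappa\to\Box^s\hat Z_\kappa$, and $V_\kappa\to Y_{\kappa[e_\ell]}$.
- **(A2)** $Y_\sigma\to\Diamond^qV_{(\sigma,\mathrm{sp}(a),0)}$, for $f=1$ and $k<h$.
- **(A3)** $\hat Y_{\sigma'}\wedge\hat Z_\kappa\to\bigvee\{V_{\kappa'}:\kappa'\in\mathrm{Next}(\kappa,\sigma')\}$, for $\sigma'$ following $\kappa$.
- **(A4)** $Y_\sigma\to\Box^{r-j}(\Diamond^\ell V_\kappa\to Z_\kappa)$, for $\kappa$ with first component $\sigma$.
- **(A5)** $Z_\kappa\to\Box^m(\Diamond^{\ell-m}V_\kappa\to\Diamond^pY_{\kappa[g_m]})$, for $1\le m<\ell-p$.
- **(A6)** $Z_\kappa\to\Box^m(\Diamond^{s-m}V_{\kappa'}\to Y_{\kappa[c_m]})$, for $p\le m<s$, $\sigma'$ following $\kappa$, and $\kappa'\in\mathrm{Next}(\kappa,\sigma')$.

Put

$$\Psi=\bigwedge_{t\in\mathbb Z_\mu}\Diamond^pY_{(*,1,p,t)}\ \wedge\ \Box^{\le p+h(q+s)}\Gamma'.$$

**Lemma 6.** If $\Psi$ holds at a world $o$ of a $\mathbf G^{p,q,r,s}$-model, then the cascade is solvable.

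*Proof.* A *track of level $k$* is now a sequence of worlds $y_i\models Y_{\sigma_i}$, with colours $\sigma_i=(a_i,f_i,j_i,t+i)$ of level $k$, such that:

- every $y_i$ is reachable from $o$ in at most $p+k(q+s)$ steps, and $y_i\leadsto_{j_i}y_{i+1}$;
- $f_0=1$, and $f_i=1$ infinitely often;
- $a_{i+1}=a_i$ if $f_{i+1}=0$, and $a_iHa_{i+1}$ otherwise.

Its word is the sequence of its fresh letters. We show by downward induction on $k$ that this word is good. The case $k=h$ is immediate.

Let $k<h$ and $f_{i_0}=1$. For each $i\ge i_0$ we construct a path of length $q$ from $y_i$ to a world $w_i\models V_{\kappa_i}$, where $\kappa_i$ has first component $\sigma_i$. Formula (A2) supplies the first path, with $\kappa_{i_0}=(\sigma_{i_0},\mathrm{sp}(a_{i_0}),0)$.

Given the $i$-th path, let $z_i$ be the world it reaches after $r-j_i$ steps. By (A4), $z_i\models Z_{\kappa_i}$. By (5), there is $w_{i+1}$ with $y_{i+1}R^qw_{i+1}$ and $z_iR^sw_{i+1}$. By (A1) and (A3), $w_{i+1}\models V_{\kappa_{i+1}}$ for some $\kappa_{i+1}\in\mathrm{Next}(\kappa_i,\sigma_{i+1})$.

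The paths from $z_i$ to $w_i$ and to $w_{i+1}$, together with the side paths supplied by (A5), form a homomorphic image of the arch of type $j_i$. By (A1), (A5) and (A6), the image of each station $v$ satisfies $Y_{\kappa_i[v]}$. It lies within $q+s$ steps of $y_i$.

Listing these stations for $i=i_0,i_0+1,\dots$ gives a track of level $k+1$. Its word is good by induction. By the definition of Next, it is a witness for the fresh letter at $i_0$.

Finally, choose worlds witnessing the formulae $\Diamond^pY_{(*,1,p,t)}$ at $o$. Repeating them cyclically gives a track of level $0$. ∎

**Lemma 7.** If the cascade is solvable, then $\Psi$ is $\mathbf G^{p,q,r,s}$-satisfiable.

*Proof.* **The real worlds.** We again build a tree of threads. Each thread $\theta$ has coloured stations $y(\theta,0),y(\theta,1),\dots$, whose fresh letters spell a good word. The counter of $y(\theta,i)$ is $i\bmod\mu$.

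The thread of level $0$ consists of a root $o$ and $\mu$ otherwise disjoint paths of length $p$, from $o$ to worlds $y_t$ for $t\in\mathbb Z_\mu$. Its $i$-th station is $y_{i\bmod\mu}$, with colour $(*,1,p,i\bmod\mu)$.

Let $\theta$ have level less than $h$ and station colours $\sigma_i$, with types $j_i$. For each fresh index $i_0$, choose a witness $\beta$ for that letter and create a child $\theta'$ from new worlds as follows. For each $i\ge i_0$:

- take an arch of type $j_i$, called arch $i$, with peak $z(\theta',i)$ and valley $w(\theta',i)$;
- identify the end of its right path with $w(\theta',i+1)$;
- add a path of length $r-j_i\ge1$, called *stem $i$*, from $y(\theta,i)$ to $z(\theta',i)$.

Give arch $i$ the colour $(\sigma_i,\beta_n,u)$. Here $n$ is the number of fresh indices in $(i_0,i]$, and $u$ is the number of stations in earlier arches of $\theta'$, modulo $\mu$. The stations of $\theta'$ are those of its arches, in order, coloured by their arches.

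We say that arch $i$ *owns* the interior of its stem and all its own nodes except $w(\theta',i+1)$. The thread $\theta'$ consists of the worlds owned by its arches.

Make $Y_\sigma$, $Z_\kappa$ and $V_\kappa$ true exactly at the stations, peaks and valleys of the corresponding colours.

**Completion.** Call $(y,z)$ a *fork* if $xR^py$ and $xR^rz$ for some $x$. For every fork lacking a world $w$ with $yR^qw$ and $zR^sw$, add a *cell*: a new world $w$, with new paths to it of length $q$ from $y$ and length $s$ from $z$. Repeat this $\omega$ times.

The resulting frame validates the axiom. No step adds an edge into an existing world, so every path to a real world consists of real worlds.

Make $\hat Y_\sigma$ true exactly $q$ steps after worlds satisfying $Y_\sigma$, and $\hat Z_\kappa$ true exactly $s$ steps after worlds satisfying $Z_\kappa$. Then (A1) and (A2) hold everywhere.

**Paths between real worlds.** A thread can be entered only from its parent, through a stem. We need three further facts.

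(a) An edge inside a thread leads from a world owned by arch $i$ to one owned by arch $i$ or $i+1$. An edge inside a thread that leaves a station leads to the next station. For the second claim, note that such an edge leaves a valley only if $\ell=0$, which forces $p=1$.

(b) Suppose a path of length at most $q$ leads from a station $y$ of $\theta$ to a world owned by arch $i$ of a child $\theta'$. Then $y=y(\theta,i')$ for some $i'$ with $i-2q\le i'\le i$, and $i'=i$ only if the path begins with stem $i$. Indeed, if the path enters $\theta'$ through stem $m$, then (a) gives $m-q\le i'\le m$ and $m\le i\le m+q$. At level $0$, take $i'=m$.

(c) A path beginning with a stem needs at least $\min(q,s+1)$ steps to reach a valley of the thread it enters. It needs more than $p$ steps to reach any station of that thread. Hence a world from which a station of $\theta$ is reachable in at most $p$ steps belongs to $\theta$.

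**Formulae (A4)–(A6).** For (A4), consider a path of length $q$ from a station of colour $\sigma$ to a valley $w(\theta',i)$ whose colour has first component $\sigma$. In (b), the counters give $i'\equiv i\pmod\mu$, so $i'=i$. The path is therefore stem $i$ followed by the left path, as required.

For (A5) and (A6), consider a path from $z(\theta',i)$ to a valley of the colour specified in the formula. By (a) and the counters, this valley is $w(\theta',i)$ in (A5) and $w(\theta',i+1)$ in (A6). So the path is the left or the right path of arch $i$, respectively, and the formula holds.

**Forks.** Let $z=z(\theta',i)$ have colour $\kappa$, and let $\theta$ be the parent of $\theta'$, of level $k$. Let $y$ be a station whose colour follows $\kappa$.

(d) If $(y,z)$ or $(z,y)$ is a fork, then $y=y(\theta,i+1)$.

For $k=0$, the counter alone gives this. Let $k\ge1$, and let $x$ be the source of the fork. If $xR^py$, then by (c) $x$ belongs to the thread of $y$. That thread is $\theta$, because $x$ reaches $z$. If instead $xR^pz$, note that $x$ has level at most $k$, because it reaches $y$. Its path to $z$ then passes through a station of $\theta$, so $x\in\theta$ by (c).

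In both cases $x\in\theta$ and $y=y(\theta,i')$ for some $i'$. By (b), the path from $x$ to $z$ passes through some $y(\theta,m)$ with $i-2q\le m\le i$. Both stations lie within $q$ steps of $x$, so by (a) they lie in $q+1$ consecutive arches. Hence $|i'-m|<(q+1)(q+s)$, and so $|i'-(i+1)|<\mu$. The counters now give $i'=i+1$.

**Formula (A3).** Keep $y$ and $z$ as above, without assuming that they form a fork. Suppose that a path $\pi$ of length $q$ from $y$ and a path $\rho$ of length $s$ from $z$ end at the same world $w$. Let $v$ be the first world of $\rho$ that lies on $\pi$. Since $z$ cannot reach $y$, either $v=z$ or the two paths enter $v$ by different edges. Only valleys and ends of cells have two incoming edges.

*The world $v$ is not the end of a cell.* Otherwise $\pi$ would contain one of the two paths of that cell and $\rho$ the other. Comparing total lengths, they would be exactly those paths. So the cell would have been added for $(y,z)$, or for $(z,y)$ with $q=s$. By (d), that fork was already joined at $w(\theta',i+1)$, and no cell was added for it.

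*The world $v$ is not a valley of level $k+2$ or more.* Otherwise (c), applied to $\rho$, would give $q\le s$. The path $\pi$ would then need at least one step to reach the source of a stem of the thread of $v$, and at least $q$ further steps to reach $v$.

So $v$ is $z$ or a valley of $\theta'$ within $s$ steps of $z$. Thus either arch $i$ owns $v$, or $v=w(\theta',i+1)$. Apply (b) to the part of $\pi$ up to $v$, recalling that the counter of $y$ is $i+1$ and that $\mu>2q+1$.

The first alternative is impossible. In the second, $y=y(\theta,i+1)$, and $\pi$ is stem $i+1$ followed by the left path. Hence $w=w(\theta',i+1)$, whose colour belongs to the required set Next by construction.

Therefore $\Gamma'$ holds everywhere, and $o\models\Psi$. ∎

**Theorem 2.** Under (†), $\mathbf G^{p,q,r,s}$-satisfiability is Tower-hard.

*Proof.* Combine Lemmas 3, 6 and 7. ∎

## 5 Finite Models for Logics of Confluence

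For the matching upper bounds, we arrange bounded bisimulation types in layers of decreasing precision. An edge either stays in its layer or descends by one. A single descent absorbs all the precision lost along the two sides of a fork.

**Theorem 3.** Fix a finite non-empty set $\Sigma$ of axioms $\mathbf G^{p,q,r,s}$, each with $q\ge\max(r,1)$ and $s\ge\max(p,1)$. Every $\Sigma$-satisfiable formula $\varphi$ has a $\Sigma$-model with at most $\mathrm{tow}(O(|\varphi|))$ worlds. Hence $\Sigma$-satisfiability is in Tower.

*Proof.* Let $\varphi$ hold at a world $o$ of a $\Sigma$-model. For $n\le0$, let $\sim_n$ be the universal relation. For $n\ge0$, let $x\sim_{n+1}x'$ mean that $x$ and $x'$ agree on the symbols of $\varphi$, and that their successors meet the same $\sim_n$-classes. Then $\sim_n$ preserves formulae of modal depth less than $n$ in those symbols. It has at most $\mathrm{tow}(O(n+|\varphi|))$ classes.

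Choose a constant $c$ exceeding $p+q$ and $r+s$ for every axiom of $\Sigma$, and put $d=|\varphi|+c$. For $0\le k\le d$, let $W_k$ be the set of worlds reachable from $o$ by a path of length at least $d-k$.

Every world of $W_0$ has a successor. To see this, pick an axiom of $\Sigma$. The world ends a path of length $\max(p,r)$, and the frame condition applies to that path and its prefix of length $\min(p,r)$.

The new worlds are the pairs $[x]_k=(k,\ x/{\sim_{ck}})$ with $x\in W_k$. Put $[x]_k\to[y]_l$ whenever $x\in W_k$, $xRy$, $l\in\{k,k-1\}$ and $l\ge0$. For $k\ge1$, give $[x]_k$ the valuation of $x$ on the symbols of $\varphi$. Layer $0$ is a single world, with any valuation.

*Truth.* The worlds $[x]_k$ and $x$ agree on formulae of modal depth less than $k$, by induction on formulae. For $\Diamond\psi$, a witness $y$ at $x$ gives the witness $[y]_{k-1}$. Conversely, a witness at $[x]_k$ gives a witness at some $x'\sim_{ck}x$, so $x\models\Diamond\psi$. In particular, $[o]_d\models\varphi$.

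*Lifting paths.* Consider a path of length $i<c$ from $[x]_k$ to $[y]_l$. Then there is $y'\in W_l$ with $xR^iy'$ and $y'\sim_{cl-i}y$. If every step descends, we can even have $y'\sim_{cl}y$. This follows by induction on $i$. In a positive layer the current precision $n$ is positive, and a step into layer $l$ can be matched with precision $\min(n-1,cl)$. In layer $0$, any successor will do.

*Frame conditions.* Fix an axiom of $\Sigma$, and paths of lengths $p$ and $r$ from $[x]_k$ to $[y]_{k_1}$ and $[z]_{k_2}$. Lift them to $y'$ and $z'$, and choose $w$ with $y'R^qw$ and $z'R^sw$. Let $\varepsilon_i$ be $0$ if every step of the $i$-th path descends, and $1$ otherwise. Put

$$m=\max\bigl(0,\ \min(k_1-\varepsilon_1,\ k_2-\varepsilon_2)\bigr).$$

We have $k_2-\varepsilon_2\ge k-r\ge k_1-q$ and $q\ge1$. Hence $0\le k_1-m\le q$.

If $m=k_1$, then $\varepsilon_1=0$ or $k_1=0$, so $[y]_{k_1}=[y']_{k_1}$. The path from $y'$ to $w$ projects to a path of length $q$ ending at $[w]_m$.

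If $m<k_1$, then $y\sim_{ck_1-p}y'$ gives a path of length $q$ from $y$ to some $w'\sim_{ck_1-p-q}w$. Since $c>p+q$, we have $w'\sim_{cm}w$. Projecting this path with $k_1-m$ descents again leads to $(m,\ w/{\sim_{cm}})$.

By symmetry, $[z]_{k_2}$ reaches the same world in $s$ steps. So the new model is a $\Sigma$-model of the stated size. Searching through all models of that size gives the complexity bound. ∎

When the axiom is its own dual, ordinary selection of witnesses gives much smaller models.

**Lemma 8.** Let $\Sigma$ be $\{\mathbf G^{p,q,p,q}\}$ with $p,q\ge1$, or a subset of {**G1**, **D**, **T**} containing **G1**. Every $\Sigma$-satisfiable formula has a $\Sigma$-model of at most doubly exponential size.

*Proof.* Let $\varphi$ have modal depth $d$ and hold at $o$. Start with $S_0=\{o\}$ and $S_1=\dots=S_d=\emptyset$. For $k=0,\dots,d-1$ in turn, do the following.

- For each $x\in S_k$, put into $S_{k+1}$ a witness for each $\Diamond\psi$ true at $x$, where $\psi$ ranges over $\top$, the subformulae of $\varphi$ and their negations.
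- For all $y,z\in S_k$ that reach a common world in exactly $q$ steps, choose two such paths. Put their $i$-th worlds into $S_{k+i}$ whenever $k+i\le d$.

Each round takes a total of $n$ worlds to $O(|\varphi|n+n^2)$, so the final total is at most doubly exponential.

Take the disjoint union of the $S_k$, with the inherited valuation and all inherited edges from $S_k$ to $S_{k+1}$. Add a reflexive sink seen by all of $S_d$. If **T** is in $\Sigma$, add all loops. Subformulae of depth at most $d-k$ keep their truth values on $S_k$, and seriality is preserved.

Without the added loops, two paths of length $p$ with a common source end in one layer, or both end at the sink. In the first case, the chosen paths join their ends, at the sink if necessary. With the loops we have $p=q=1$, and the only new pairs consist of a world and one of its successors. That successor joins them. ∎

**Theorem 4.** Let $\Sigma$ be a set of axioms from Table 1. If $\Sigma$ is {**G0**, **G1**} or {**D**, **G0**, **G1**}, then $\Sigma$-satisfiability is Tower-complete. Otherwise it is in 2NEXPTIME.

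*Proof.* The first claim follows from Theorems 1 and 3. For the second, it suffices to find models of at most doubly exponential size. Let $\varphi$ have modal depth $d$ and hold at the root of a generated $\Sigma$-model. We use the first case that applies.

*Case 1: $\Sigma$ contains **F** or **Ban**.* Every world has at most one successor, so the worlds form a sequence $x_0,x_1,\dots$. If there are at most $d+2$ of them, we are done. Otherwise $x_0,x_1,x_2$ are distinct, which refutes **B**, **Ban**, **T**, **5** and **G0**. Cut the sequence after $x_d$ and add a loop there. This preserves $\varphi$, and the result validates **D**, **F** and **G1**.

*Case 2: $\Sigma$ contains **5**.* This axiom implies **G0** and **G1**. In a generated Euclidean frame, the worlds that have a predecessor form a cluster in which every world sees every world. Keep the root and one of its successors, if it has any. For each modal subformula, also keep one witness or counterexample at the root and one in the cluster, where needed. This submodel has linear size and preserves $\varphi$, **5**, **B**, **T** and **D**.

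*Case 3: $\Sigma$ contains **B** or does not contain **G1**.* Since **B** implies **G1**, the logic is axiomatised by a subset of {**B**, **D**, **T**, **G0**}. Each of these frame conditions has at most one edge in its premise. The least filtration [1] therefore preserves them, and it has at most exponential size.

*Case 4: $\Sigma$ contains **G1** and is contained in {**G1**, **G0**, **D**, **T**}.* Outside the two exceptional sets, **G0** is either absent or implied by **T**. Lemma 8 applies. ∎

**Theorem 5.** Under (†), $\mathbf G^{p,q,r,s}$-satisfiability is Tower-complete. For $p,r\ge1$, satisfiability for the commutation axiom

$$\Diamond^p\Box^r\varphi\to\Box^r\Diamond^p\varphi$$

is Tower-complete if $p\ne r$, and in 2NEXPTIME if $p=r$.

*Proof.* The first claim follows from Theorems 2 and 3. For the second, we may assume $p\le r$ by duality. If $p<r$, then $(p,r,r,p)$ satisfies (†). If $p=r$, Lemma 8 applies. ∎

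We now return to resolution. By a *clausal calculus* we mean one that starts from the normal form of [11] and derives clauses of that form from earlier ones, possibly introducing new symbols. We require only that derivations can be checked in elementary time.

**Corollary 1.** Take a sound and complete clausal calculus for one of the Tower-complete logics of Theorems 4 and 5. The number of symbols needed to refute an unsatisfiable $\varphi$ is not bounded by any elementary function of $|\varphi|$. If all new symbols have the form $pos_l$, the same holds for their nesting depth.

*Proof.* Up to simplification, there are $2^{O(n)}$ clauses over $n$ symbols, and a refutation need not repeat a clause. An elementary bound on $n$ would therefore allow us to search through all refutations in elementary time, contradicting Tower-hardness. Nesting $pos_l$ to depth $e$ produces only $O(|\varphi|2^e)$ symbols, which gives the second claim. ∎

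In particular, the rules of [11] for **G0** and **G1**, used together for one agent, are incomplete. They remain so if definition symbols may be nested to any elementary depth. The completeness claim made in [11] concerns the eight families and their fusions, and so does not cover this combination.

## 6 Closing Remarks

We have determined which combinations of the eight smallest confluence axioms are decidable in elementary time, and we have shown Tower-completeness for the single axioms satisfying (†). For the hard logics, terminating proof methods exist by Theorem 3, but none of them runs in elementary time.

Many logics on the elementary side have much better known bounds than the one stated here. Ladner [8] treats the classical systems. Michaliszyn, Otop and Kieroński [10] show that local satisfiability is in PSPACE over every class of frames defined by a universal Horn sentence. The elementary half of Theorem 4 uses standard methods and serves only to locate the boundary.

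Recent work has concentrated on the confluence axioms $\Box^m\varphi\to\Box^n\varphi$. Ostropolski-Nalewaja and Lyon [12] study their decidability for $m>n$ by means of the chase, of which the completion in Lemma 7 is an instance. Knudstorp [6] and Jiewertz [5] establish the finite model property in the remaining cases of that family. These axioms have $p=s=0$, and do not include our hard cases.

The closest lower bound is that of Göller, Jung and Lohrey [3]. They prove that the product $\mathbf K\times\mathbf K$, which has two commuting and confluent modalities, is non-elementary. Polymodal logics can be simulated by unimodal ones [7], but the simulation introduces special-purpose axioms. Our lower bounds use one modality and only confluence axioms.

Several of our ingredients are borrowed. Nested yardsticks go back to Stockmeyer [15], and Halpern and Vardi [4] use them for interacting knowledge and time modalities. Shapirovsky [14] recovers two directions from one relation in order to prove undecidability results. Models made of bounded-depth types go back to Fine's normal forms [2]. Our contributions are the encodings of Section 4, the arrangement of layers in Theorem 3, and the resulting classifications.

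We have not classified all single axioms. Among positive exponents with $q\ge r$ and $s\ge p$, our results leave out two families up to duality: $r=p+1<q$, and $p=r$ with $q\ne s$. In the first family, moves of type $p+1$ are unavailable, so a witness cannot climb the left path of an arch. Its smallest member is $\Diamond\Box^3\varphi\to\Box^2\Diamond\varphi$, and we do not know whether that logic is decidable in elementary time.

## References

1. P. Blackburn, M. de Rijke, Y. Venema. *Modal Logic*. Cambridge University Press, 2001.
2. K. Fine. Normal forms in modal logic. *Notre Dame Journal of Formal Logic* 16, 1975.
3. S. Göller, J. C. Jung, M. Lohrey. The complexity of decomposing modal and first-order theories. *ACM Transactions on Computational Logic* 16, 2015.
4. J. Y. Halpern, M. Y. Vardi. The complexity of reasoning about knowledge and time. I. Lower bounds. *Journal of Computer and System Sciences* 38, 1989.
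5. P. M. Jiewertz. Finite model property for path-shortening modal reduction principles. arXiv:2612.24713, 2026.
6. S. B. Knudstorp. Knocking down boxes: the FMP for $\mathbf K\oplus\Box^{m+k}p\to\Box^mp$. *Journal of Symbolic Logic*, 2026.
7. M. Kracht, F. Wolter. Normal monomodal logics can simulate all others. *Journal of Symbolic Logic* 64, 1999.
8. R. E. Ladner. The computational complexity of provability in systems of modal propositional logic. *SIAM Journal on Computing* 6, 1977.
9. E. J. Lemmon, with D. Scott. *An Introduction to Modal Logic*. Blackwell, 1977.
10. J. Michaliszyn, J. Otop, E. Kieroński. On the decidability of elementary modal logics. *ACM Transactions on Computational Logic* 17, 2015.
11. C. Nalon, J. Marcos, C. Dixon. Clausal resolution for modal logics of confluence. *IJCAR 2014*. arXiv:1405.0293.
12. P. Ostropolski-Nalewaja, T. S. Lyon. Decidability of quasi-dense modal logics. *LICS 2024*. arXiv:2405.10094.
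13. S. Schmitz. Complexity hierarchies beyond Elementary. *ACM Transactions on Computation Theory* 8, 2016. arXiv:1312.5686.
14. I. Shapirovsky. Simulation of two dimensions in unimodal logics. *Advances in Modal Logic* 8, 2010.
15. L. J. Stockmeyer. *The Complexity of Decision Problems in Automata Theory and Logic*. PhD thesis, MIT, 1974.
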